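\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\by{\bar{\mathbf{y}}}
\def\bB{\bar{B}}
\def\cS{\mathcal{S}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cG{\mathcal{G}}
\def\cT{\mathcal{T}}
\def\Sopt{\cS^{\mathrm{opt}}}
\def\Exp{\operatorname{Exp}}
\def\rd{\mathrm{d}}
\def\vp{\varphi}

\begin{document}

\title{Convergence of Riemannian Bilevel Descent Aggregation\\ via an Exact Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

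\begin{abstract}
Chen, Xu, Ying and Zeng showed that the inner iterates of Riemannian Bilevel Descent Aggregation converge to an optimistic solution on a Hadamard manifold, provided that the objectives are geodesically convex and the lower level grows quadratically.
We give a simpler proof with the same hypotheses and constants.
After completing a square, the aggregated update satisfies the basic inequality of the subgradient method for one fixed function, an exact penalty whose zeros are the optimistic solutions.
The classical single-level argument then applies, and the two levels need no separate convergence estimates.
The same inequality yields the polynomial rates of Chen et al.
\end{abstract}

\noindent\textbf{Keywords:} Riemannian Optimization, Bilevel Optimization, Gradient Aggregation, Exact Penalty, Hadamard Manifolds

\section{Introduction}\label{sec:intro}
\emph{Bilevel optimization} models decisions that are constrained by the outcome of a second minimization, as in hyperparameter selection and meta-learning.
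When the variables range over Riemannian manifolds $\cM$ and $\cN$, its optimistic form reads
$$
\min_{\x\in\cM,\,\y\in\cN}F(\x,\y)\quad\text{s.t.}\quad\y\in\cS(\x):=\arg\min_{\cN}f(\x,\cdot).
$$
If $\cS(\x)$ has more than one point, an algorithm has to find an \emph{optimistic solution}, that is, a minimizer of $F(\x,\cdot)$ over $\cS(\x)$.

\emph{Riemannian Bilevel Descent Aggregation} (RBDA), due to Chen et al.~\cite{chen2025}, does so by adding a vanishing multiple of the upper-level gradient to each lower-level step.
Their main result~\cite[Theorem~2]{chen2025} is that the resulting sequence converges to an optimistic solution.
The difficulty is that the iterates are infeasible, so the upper-level gap can have either sign.
Their proof splits this gap into positive and negative parts and establishes a summability estimate for each level.
This paper instead measures progress by one nonnegative function, for which the iteration behaves like a single-level subgradient method.

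\subsection{Related work}
\textbf{Descent aggregation}
RBDA is the manifold version of the scheme of Liu et al.~\cite{liu2023}.
At a fixed $\x$ it is a diagonal method of the kind studied by Cabot~\cite{cabot2005} and Solodov~\cite{solodov2007}.
In Hilbert space, Peypouquet~\cite{peypouquet2012} proves weak convergence of the iterates under the summability condition on Fenchel conjugates introduced in~\cite{attouch2010}.
Bo\c{t} et al.~\cite{bot2025} obtain weak convergence and last-iterate rates for polynomial multipliers from a family of Lyapunov functions and Opial's lemma.
These analyses use the linear structure and global hypotheses.
The only earlier proof we know of the Riemannian theorem is that of~\cite{chen2025}.

\noindent
\textbf{Exact penalties}
A Lipschitz objective is penalized exactly by a large enough multiple of the distance to the feasible set~\cite[Prop.~2.4.3]{clarke1983}.
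Under an error bound the distance may be replaced by a root of a residual, an idea applied to bilevel and equilibrium constraints in~\cite{luo1996,ye1997}.
Error bounds also underlie the analyses of a fixed regularization parameter in~\cite{pchen2024,song2026}.
The penalty used below is therefore classical.
Our observation is that it serves as a merit function for the diagonal iteration, which never evaluates it.

\noindent
\textbf{Subgradient methods}
Convergence of the subgradient method with square-summable stepsizes follows from one inequality for the squared distance to a minimizer, see~\cite{correa1993} and, for manifolds, \cite{ferreira2018}.
The last step of our proof is this argument.
On a manifold the inequality is often derived from the triangle comparison of Zhang and Sra~\cite[Lemma~5]{zhang2016}, as it is in~\cite{chen2025}.
We follow Alimisis et al.~\cite{alimisis2020} in using the Hessian of the squared distance.

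\subsection{Contributions and Organization}
The paper makes two contributions.
\begin{itemize}[label=--,leftmargin=*]
\item We prove~\cite[Theorem~2]{chen2025} from a single descent inequality for an exact penalty.
No lemma of~\cite{chen2025} is assumed, and the only results quoted are the textbook facts of Section~\ref{sec:prelim}.
\item We read off the rates of~\cite[Theorem~3]{chen2025} from the same inequality.
\end{itemize}
Section~\ref{sec:prelim} recalls the geometry, and Section~\ref{sec:penalty} introduces the iteration and the penalty.
Section~\ref{sec:analysis} states the theorems and compares the two proofs, and Section~\ref{sec:conclusion} closes with a summary.
The complete proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}
We write $\rd$ for the Riemannian distance, $\Exp_\y$ for the exponential map on the tangent space $\cT_\y\cN$, and $\cG$ for the Riemannian gradient.
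A finite-dimensional Riemannian manifold is \textbf{Hadamard} if it is complete and simply connected and has nonpositive sectional curvature.
In this case each $\Exp_\y$ is a diffeomorphism, and closed balls are compact and contain the geodesic between any two of their points~\cite[Ch.~12]{lee2018}.

\begin{definition}
Let $U$ be a ball in a Hadamard manifold, or the whole manifold.
A $C^1$ function $g$ is \textbf{g-convex} on $U$ if it is convex along the geodesics in $U$.
It is \textbf{$L$-g-smooth} on $U$ if its gradient is $L$-Lipschitz under parallel transport along these geodesics.
\end{definition}

For $\y$ and $\Exp_\y(v)$ in $U$, g-convexity gives the first and $L$-g-smoothness the second inequality in
\begin{equation}\label{eq:convsmooth}
0\le g(\Exp_\y(v))-g(\y)-\langle\cG g(\y),v\rangle\le\frac L2\|v\|^2 .
\end{equation}

Let $\cN$ be Hadamard with sectional curvature in $[\kappa^-,0]$, and let $\z\in\cN$.
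The function $\frac12\rd^2(\cdot,\z)$ is smooth, with gradient $-\Exp^{-1}_\y(\z)$ at $\y$.
By the \textbf{Hessian comparison theorem} (\cite[Thm.~11.7]{lee2018}, in the form of~\cite[Lemma~2]{alimisis2020}), the eigenvalues of its Hessian at $\y$ lie in $[1,t\coth t]$, where $t=\sqrt{|\kappa^-|}\,\rd(\y,\z)$.
The function $t\coth t$, read as $1$ at $t=0$, is increasing.
Given a radius $\rho>0$, we denote by $\zeta\ge1$ its value at $t=2\rho\sqrt{|\kappa^-|}$.
Taylor's formula with Lagrange remainder for $\tau\mapsto\rd^2(\Exp_\y(\tau v),\z)$ on $[0,1]$ then takes the following form.

\begin{lemma}\label{lem:taylor}
For $\y,\z\in\cN$ and $v\in\cT_\y\cN$ there is $\omega\ge1$ with
$$
\rd^2(\Exp_\y(v),\z)=\rd^2(\y,\z)-2\langle v,\Exp^{-1}_\y(\z)\rangle+\omega\|v\|^2 .
$$
One can take $\omega\le\zeta$ if the geodesic from $\y$ to $\Exp_\y(v)$ stays within distance $2\rho$ of $\z$.
\end{lemma}

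\section{An Exact Penalty for Descent Aggregation}\label{sec:penalty}
The upper-level variable $\x$ is fixed from now on and is dropped from the notation.
The two objectives are $\psi:=f(\x,\cdot)$ and $\Psi:=F(\x,\cdot)$, both continuously differentiable.
Let $\cS$ and $\psi^*$ be the set of minimizers and the minimum of $\psi$ on $\cN$, and let $\Sopt$ and $\vp$ be those of $\Psi$ on $\cS$.
With a stepsize $s>0$, an aggregation parameter $\mu\in(0,1)$ and multipliers $\alpha_k>0$, the inner iteration of RBDA is
\begin{equation}\label{eq:upd}
\y_{k+1}=\Exp_{\y_k}\!\big(-s(1-\mu)\,\cG\psi(\y_k)-s\mu\,\alpha_k\,\cG\Psi(\y_k)\big).
\end{equation}
This is a gradient step with unit stepsize for $h+\alpha_kH$, where
$$
h:=s(1-\mu)(\psi-\psi^*)\ge0,\qquad H:=s\mu\,(\Psi-\vp).
$$

For $\lambda>0$ we define the \emph{penalty}
$$
V:=H+\lambda\sqrt h ,
$$
which does not depend on $k$.
It is tied to the iteration by the identity
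\begin{equation}\label{eq:square}
h+2\alpha H=2\alpha V+\big(\sqrt h-\lambda\alpha\big)^2-\lambda^2\alpha^2 .
\end{equation}
We will see that a step with multiplier $\alpha$ reduces the squared distance to an optimistic solution by at least $h+2\alpha H$, up to an error of order $\alpha^2$.
By~\eqref{eq:square}, the reduction is at least $2\alpha V$ up to an error of the same order, just as for a subgradient step on $V$ with stepsize $\alpha$.
Neither convexity nor differentiability of $V$ is needed.

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Setting and assumptions}
The four assumptions and the parameter conditions below are those of~\cite[Sec.~4]{chen2025}.

\begin{assumption}\label{as:geom}
The manifold $\cN$ is Hadamard with sectional curvature in $[\kappa^-,0]$, the function $\psi$ is g-convex on $\cN$, and the sets $\cS$ and $\Sopt$ are nonempty.
\end{assumption}

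Choose $\by\in\Sopt$ and $\rho>0$.
Let $\bB$ and $\bB_2$ be the closed balls about $\by$ of radii $\rho$ and $2\rho$, and put $G_f:=\max_{\bB}\|\cG\psi\|$ and $G_F:=\max_{\bB}\|\cG\Psi\|$.

\begin{assumption}\label{as:smooth}
For some $L_f\ge G_f/\rho$ the function $\psi$ is $L_f$-g-smooth on $\bB_2$, and $\Psi$ is g-convex on $\bB$.
\end{assumption}

\begin{assumption}\label{as:qg}
The quadratic growth bound $\rd^2(\cdot,\cS)\le c\,(\psi-\psi^*)$ holds on $\bB$ for some $c>0$.
\end{assumption}

\begin{assumption}\label{as:start}
The iteration starts at a point $\y_0$ with $\rd(\y_0,\by)<\rho$.
\end{assumption}

With $C_0:=2\zeta s^2\mu^2G_F^2+2s\mu^2G_F^2c/(1-\mu)$, the parameters are required to satisfy
\begin{subequations}\label{eq:param}
\begin{align}
&\mu\in(0,1),\qquad 0<s\le\frac1{4\zeta(1-\mu)L_f},\qquad \rd^2(\y_0,\by)+C_0\sum_{k\ge0}\alpha_k^2\le\rho^2,\label{eq:parama}\\
&0<\alpha_k\le1,\qquad\sum_{k\ge0}\alpha_k=\infty,\qquad\sum_{k\ge0}\alpha_k^2<\infty.\label{eq:paramb}
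\end{align}
\end{subequations}

\subsection{Convergence}
The main theorem asserts that the whole sequence converges and that its limit is an optimistic solution.

\begin{theorem}[{\cite[Theorem~2]{chen2025}}]\label{thm:main}
Under Assumptions~\ref{as:geom}--\ref{as:start} and~\eqref{eq:param}, the sequence~\eqref{eq:upd} has the following properties:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\psi(\y_k)\to\psi^*$ and $\Psi(\y_k)\to\vp$;
\item $\y_k$ converges to a point $\hat\y\in\Sopt\cap\bB$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} derives it from two lemmas, the exactness of $V$ and a descent inequality.
The argument shares three standard ingredients with~\cite{chen2025}: the bound on the lower-level gradient by the lower-level gap, the comparison with a nearest point of $\cS$, and the addition of a tail of $\sum\alpha_k^2$ to the squared distance.
The following parts of the earlier proof are no longer needed.
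\begin{itemize}[label=--,leftmargin=*]
\item In~\cite{chen2025} the one-step estimate is turned into two further recursions, by splitting the upper-level gap by sign and applying Young's inequality with two different weights.
These give the summability of $\psi(\y_k)-\psi^*$ and of $\alpha_k\max\{\Psi(\y_k)-\vp,0\}$.
Here the identity~\eqref{eq:square} leaves one recursion and one series.
\item In~\cite{chen2025} feasibility of a cluster point comes from the first series, and its optimality from the second series and a bound on the negative part of the gap.
Here the cluster point is a zero of $V$.
\item In~\cite{chen2025} the iterates are confined to $\bB$ by the inequality of~\cite{zhang2016} for steps of arbitrary length, which rests on Toponogov's theorem and hyperbolic trigonometry.
We observe that~\eqref{eq:parama} makes every step shorter than $\rho$, so Taylor's formula suffices.
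\end{itemize}

The square in~\eqref{eq:square} plays no role in Theorem~\ref{thm:main} beyond being nonnegative.
Keeping it gives the rates.

\begin{theorem}[{\cite[Theorem~3]{chen2025}}]\label{thm:rate}
In addition to Assumptions~\ref{as:geom}--\ref{as:start} and~\eqref{eq:parama}, suppose that $a(k+1)^{-\theta}\le\alpha_k\le(k+1)^{-\theta}$ with $a\in(0,1]$ and $\theta\in(\frac12,1)$, and that $\Psi-\vp\ge c'\,\rd^{\,p}(\cdot,\Sopt)$ on $\cS\cap\bB$ with $c'>0$ and $p\ge1$.
Then each interval $[k/2,k]$ with $k\ge2$ contains an integer $j$ such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\psi(\y_j)-\psi^*=O(k^{-1})$ and $\rd(\y_j,\cS)=O(k^{-1/2})$;
\item $|\Psi(\y_j)-\vp|=O(k^{-(1-\theta)})$ and $\rd(\y_j,\Sopt)=O(k^{-(1-\theta)/p})$.
\end{enumerate}
The implied constants involve only $\rho$, $s$, $\mu$, $a$, $c$, $c'$, $p$ and $G_F$.
\end{theorem}

The derivation is given in Appendix~\ref{app:rate}.

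\section{Conclusion}\label{sec:conclusion}
Under quadratic growth, the inner iteration of RBDA obeys the subgradient inequality of the exact penalty $H+\lambda\sqrt h$.
This one inequality confines the iterates to the ball on which the hypotheses hold, identifies their limit, and gives the rates for both levels.
Like the theorems it proves, the argument concerns the exponential map, a constant stepsize and a fixed upper-level variable.

\begin{appendices}
\section{Proofs of the Convergence Results}\label{app:proofs}
Assumptions~\ref{as:geom}--\ref{as:start} and~\eqref{eq:param} are in force throughout.
Put $G:=s\mu G_F$ and $\sigma:=\sqrt{c/(s(1-\mu))}$, so that $C_0=2\zeta G^2+2\sigma^2G^2$.
After rescaling, the hypotheses give that $h$ is $\frac1{4\zeta}$-g-smooth on $\bB_2$ and that
\begin{equation}\label{eq:scaled}
\|\cG h\|\le\frac{\rho}{4\zeta},\qquad\|\cG H\|\le G,\qquad\rd(\cdot,\cS)\le\sigma\sqrt h\qquad\text{on }\bB .
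\end{equation}
We fix the weight $\lambda$ of the penalty so that
\begin{equation}\label{eq:lambda}
\lambda>\sigma G\qquad\text{and}\qquad\rd^2(\y_0,\by)+C\sum_{k\ge0}\alpha_k^2\le\rho^2,\qquad\text{where }C:=2\zeta G^2+\lambda^2 .
\end{equation}
If $G>0$, take $\lambda=\sqrt2\,\sigma G$, which gives $C=C_0$.
If $G=0$, any sufficiently small $\lambda\in(0,1]$ works by Assumption~\ref{as:start}.

\subsection{Auxiliary lemmas}

\begin{lemma}[Exactness]\label{lem:exact}
On $\bB$ the penalty $V$ is nonnegative and vanishes exactly at the points of $\Sopt$.
\end{lemma}

\begin{proof}
Let $\y\in\bB$, and let $\w$ be a point of the closed set $\cS$ nearest to $\y$.
The geodesic from $\w$ to $\by$ lies in $\cS$ because $\psi$ is g-convex.
The initial derivative of $\rd^2(\cdot,\y)$ along it is therefore nonnegative, that is, $\langle\Exp_\w^{-1}(\y),\Exp_\w^{-1}(\by)\rangle\le0$.
Lemma~\ref{lem:taylor} at the base point $\w$ now gives $\rd(\w,\by)\le\rd(\y,\by)$, so $\w\in\bB$.
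By~\eqref{eq:scaled}, $H(\y)\ge H(\w)-G\,\rd(\y,\w)\ge H(\w)-\sigma G\sqrt{h(\y)}$, and hence
\begin{equation}\label{eq:exact}
V(\y)\ge H(\w)+(\lambda-\sigma G)\sqrt{h(\y)} .
\end{equation}
Both terms on the right are nonnegative, since $\w\in\cS$ and $\lambda>\sigma G$.
Thus $V(\y)\ge0$, and $V(\y)=0$ holds if and only if $h(\y)=H(\y)=0$.
\end{proof}

For $\z\in\cN$ let $R_k(\z):=\rd^2(\y_k,\z)+C\sum_{j\ge k}\alpha_j^2$.

\begin{lemma}[Descent]\label{lem:descent}
Let $\y_k\in\bB$ and $\z\in\Sopt\cap\bB$.
If $\z=\by$ or $\y_{k+1}\in\bB$, then
\begin{equation}\label{eq:descent}
R_{k+1}(\z)\le R_k(\z)-2\alpha_kV(\y_k)-\big(\sqrt{h(\y_k)}-\lambda\alpha_k\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We write $\alpha=\alpha_k$ and evaluate $h$, $H$, $V$ and the gradients at $\y_k$, so that $\y_{k+1}=\Exp_{\y_k}(v)$ with $v=-\cG h-\alpha\,\cG H$.
By~\eqref{eq:scaled}, the point $\Exp_{\y_k}(-4\zeta\,\cG h)$ lies in $\bB_2$.
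The lower-level gap is nonnegative there, so the upper bound in~\eqref{eq:convsmooth} gives $2\zeta\|\cG h\|^2\le h$.
Consequently,
$$
\zeta\|v\|^2\le2\zeta\|\cG h\|^2+2\zeta G^2\alpha^2\le h+2\zeta G^2\alpha^2 .
$$
Moreover, $2G^2\alpha^2\le\rho^2$ by~\eqref{eq:lambda}, so $\|v\|\le\rho/4+\rho/\sqrt2<\rho$.
The geodesic from $\y_k$ to $\y_{k+1}$ thus lies in $\bB_2$, and it lies in $\bB$ if $\y_{k+1}\in\bB$.
In both cases of the lemma it stays within $2\rho$ of $\z$, and
\begin{align*}
\rd^2(\y_{k+1},\z)-\rd^2(\y_k,\z)
&\le2\big\langle\cG h+\alpha\,\cG H,\Exp^{-1}_{\y_k}(\z)\big\rangle+\zeta\|v\|^2\\
&\le-2(h+\alpha H)+h+2\zeta G^2\alpha^2\\
&=-2\alpha V-\big(\sqrt h-\lambda\alpha\big)^2+C\alpha^2 .
\end{align*}
Here the first line comes from Lemma~\ref{lem:taylor}.
The second uses the bound on $\zeta\|v\|^2$ and the fact that the function $h+\alpha H$ is g-convex on $\bB$ and vanishes at $\z$.
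The third is~\eqref{eq:square}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We have $\y_0\in\bB$, and $R_0(\by)\le\rho^2$ by~\eqref{eq:lambda}.
If $\y_0,\dots,\y_k\in\bB$, then summing~\eqref{eq:descent} with $\z=\by$ gives
\begin{equation}\label{eq:sum}
\rd^2(\y_{k+1},\by)+\sum_{j=0}^k\Big[2\alpha_jV(\y_j)+\big(\sqrt{h(\y_j)}-\lambda\alpha_j\big)^2\Big]\le\rho^2 .
\end{equation}
All terms are nonnegative by Lemma~\ref{lem:exact}, so $\y_{k+1}\in\bB$.
By induction, every iterate lies in $\bB$ and~\eqref{eq:sum} holds for all $k$.

Since $\sum\alpha_k=\infty$, the bound~\eqref{eq:sum} forces $\liminf V(\y_k)=0$.
As $\bB$ is compact and $V$ is continuous, a subsequence of $\{\y_k\}$ converges to a zero $\hat\y\in\bB$ of $V$, and $\hat\y\in\Sopt$ by Lemma~\ref{lem:exact}.
The sequence $R_k(\hat\y)$ is nonincreasing by~\eqref{eq:descent} and tends to $0$ along this subsequence.
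Hence $\rd^2(\y_k,\hat\y)\le R_k(\hat\y)\to0$.
This is (ii), and (i) follows by continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
The multipliers satisfy~\eqref{eq:paramb}, so~\eqref{eq:sum} is available.
There are at least $k/2$ integers in $[k/2,k]$, and for one of them, $j$, the bracket in~\eqref{eq:sum} is at most $2\rho^2/k$.
Since $a/(2k^\theta)\le\alpha_j\le\sqrt{2/k}$, we obtain
$$
\sqrt{h(\y_j)}\le(\rho+\lambda)\sqrt{2/k},\qquad V(\y_j)\le\frac{2\rho^2}{a\,k^{1-\theta}} .
$$
The first bound and~\eqref{eq:scaled} give (i).
For (ii), let $\w\in\cS\cap\bB$ be the nearest point to $\y_j$ from the proof of Lemma~\ref{lem:exact}.
The growth condition and~\eqref{eq:exact} give $s\mu c'\,\rd^{\,p}(\w,\Sopt)\le H(\w)\le V(\y_j)$.
Therefore
$$
|H(\y_j)|\le V(\y_j)+\lambda\sqrt{h(\y_j)},\qquad
\rd(\y_j,\Sopt)\le\sigma\sqrt{h(\y_j)}+\Big(\frac{V(\y_j)}{s\mu c'}\Big)^{1/p},
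$$
and (ii) follows because $(1-\theta)/p\le1-\theta<\frac12$.
The constants have the stated dependence, since $\lambda\le\max\{1,\sqrt2\,\sigma G\}$.
\end{proof}

\end{appendices}

\end{document}
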